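\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tot}[1]{\langle #1\rangle}
\newcommand{\DLP}{D^{\mathrm{LP}}}
\newcommand{\Dsub}{D^{\mathrm{sub}}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{Latent-variable Private Information Retrieval from Multiple Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In latent-variable private information retrieval (LV-PIR), a user fetches one of $K$ messages while perfectly hiding an attribute $S$ that is correlated with the request through a matrix $\bH$. Samy, Attia, Tandon and Lazos bounded the download cost for one database, and later characterized it. For $N$ non-colluding replicated databases, existing methods suggest drawing a subset of messages that hides $S$ and running classical PIR inside it.

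We give a scheme for every $N$, $\bH$ and prior that contains these constructions, and we show that the subset approach can be strictly suboptimal for every $N\ge2$. We also prove converses for all single-round, zero-error schemes. For a binary attribute and two databases, we find the exact optimal cost for every $\bH$ and prior. For a binary attribute and $N\ge3$, we determine the download in excess of one message within a factor $N^2/(N^2-N+1)\le 9/7$, and exactly once $N$ reaches an explicit threshold. We extend the exact result above the threshold to a class of matrices of any rank. For every fixed $\bH$ and prior, the optimal cost is $\frac{N}{N-1}-cN^{-g}+O(N^{-g-1})$ as $N\to\infty$, where $g$ is the size of the smallest subset that can hide $S$ and $c>0$ is the value of an explicit linear program.
\end{abstract}

\section{Introduction}

Suppose that Alice reads articles from a news library that is mirrored by several independent operators. She does not mind an operator guessing which article she reads, provided it learns nothing about her political leaning. Some articles say a great deal about their readers and others very little. How much must she download?

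Private information retrieval (PIR) \cite{chor} hides the request itself. Sun and Jafar \cite{sunjafar} showed that with $N$ databases and $K$ messages its optimal download cost is
\[
\Delta_N(K)=1+N^{-1}+\dots+N^{-(K-1)}.
\]
Samy, Attia, Tandon and Lazos \cite{lvpir} introduced latent-variable PIR (LV-PIR), which hides only an attribute $S$ correlated with the request $\theta$. Their main theorem bounds the cost for one database and a uniform prior by a search over partitions of the messages. They left open the optimal cost and the extension to several databases. They answered the first question in \cite{lvcap} by an optimization over subset queries. We know of no earlier capacity result on the second. The closest work is that of Ye and El Rouayheb \cite{ye}, who protect an earlier request that is known to the user. They draw a subset that contains $\theta$ and is independent of the protected variable, and run classical PIR inside it. This construction carries over to LV-PIR, where we call it the \emph{subset scheme}.

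A second database offers more than the subset scheme uses. Take four equally popular articles, whose readers lean one way with probabilities $0.1$, $0.4$, $0.6$ and $0.9$. One database requires cost $2$, and the subset scheme on two databases costs $3/2$. Instead, let Alice fetch either of the two mild articles in the clear. When she wants a strong article, she sometimes asks an otherwise idle database for the mild article of the opposite leaning. A few such decoys cancel the leakage exactly. The cost falls to $11/8$, which we prove optimal.

In this paper, we extend the theorem of \cite{lvpir} to any number of databases and any prior (Theorem~\ref{thm:scheme}). For $N=1$ this recovers the known optimum. Our contribution is for $N\ge2$, where we prove three converses for single-round, zero-error retrieval.
\begin{itemize}
\item For binary $S$, the scheme is optimal on two databases for every correlation and prior. For $N\ge3$, its download in excess of one message is within a factor $N^2/(N^2-N+1)$ of optimal. For $N\ge2$, the subset scheme is optimal if and only if $N$ reaches an explicit threshold (Theorem~\ref{thm:binary}).
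\item For a correlation matrix of rank $r$ whose centered columns lie on $r$ rays, we find the exact cost above an explicit threshold. This covers every $N$ when the distinct columns are linearly independent (Theorem~\ref{thm:groups}).
\item For every fixed correlation and prior, we find the order and the leading coefficient of the optimal saving over $N/(N-1)$ as $N\to\infty$ (Theorem~\ref{thm:general}).
\end{itemize}

Several ingredients come from earlier work. Our coded queries are variants of those of Tian, Sun and Chen \cite{tsc}. Reweighting such queries and mixing in direct downloads are techniques from weakly private retrieval \cite{lin,qian}, and dummy queries were used for other privacy goals in \cite{toledo,deceptive}. The description of perfect privacy by a polytope of posteriors appears in \cite{rassouli}. Our converses start from the recursion of \cite{sunjafar}, which we apply to each realization of the queries. The new steps are the use of decoys and unequal weights to cancel leakage about $S$, and the converses that match these schemes.

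\section{Problem Formulation}

Each of $N\ge1$ non-colluding databases (DBs) stores independent messages $W_1,\dots,W_K$, each uniform on $L$ bits. Write $[K]=\{1,\dots,K\}$ and $W_J=(W_j)_{j\in J}$. The request $\theta\in[K]$ has a prior $p$ with positive entries. The latent variable $S$ takes values $s_1,\dots,s_T$, and the $T\times K$ characteristic matrix $\bH$ has entries $\Pr(S=s_t\mid\theta=k)$. Both $p$ and $\bH$ are public.

The user sends a query $Q_n$, from a finite alphabet, to DB $n$. The variables $S\to\theta\to Q_{1:N}$ form a Markov chain and are independent of the messages. The answer $A_n$ is a function of $Q_n$ and the messages, and its length is determined by $Q_n$. A scheme has to meet two constraints.

\medskip
\noindent$\bullet$ \textbf{Correctness Constraint:} $H(W_\theta\mid\theta,Q_{1:N},A_{1:N})=0$.

\smallskip
\noindent$\bullet$ \textbf{Latent-variable Privacy Constraint:} $I(S;Q_n,A_n)=0$ for every $n$.

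\medskip
The cost of a scheme is the expected total answer length divided by $L$. We denote by $D_N^*(\bH)$ its infimum over all schemes and all $L$, and we often omit the argument. The model of \cite{lvpir} is the case of $N=1$ and uniform $p$.

For $x\in\mathbb{R}^K$, write $\tot{x}=\sum_kx(k)$, and let $x^+$ and $x^-$ be its positive and negative parts. Vector inequalities are entrywise. Define the centered columns $v_k=\bH(:,k)-\bH p$, and
\[
\cV=\Big\{x\in\mathbb{R}^K:\sum_kx(k)v_k=0\Big\},\qquad \cC=\{x\in\cV:x\ge0\}.
\]
Note that $p\in\cC$. Let $r$ be the rank of $\bH$, so that the $v_k$ span a space of dimension $r-1$. Let $g$ be the smallest support size of a nonzero vector in $\cC$. We call message $k$ \emph{neutral} if $v_k=0$, and write $p_0$ for the total probability of the neutral messages.

\section{Main Results}

Our baseline is the best subset scheme. Its cost is
\begin{equation}\label{eq:sub}
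\Dsub_N=\min\Big\{\sum_{\emptyset\ne U\subseteq[K]}\tot{a_U}\,\Delta_N(|U|):\ a_U\in\cC,\ \supp a_U\subseteq U,\ \sum_Ua_U=p\Big\},
\end{equation}
where $a_U(k)$ is the probability that $\theta=k$ and $U$ is drawn. We first work out how the example of the introduction improves on it.

\begin{example}\label{ex:four}
Let $N=2$, let $p$ be uniform, and let
\[
\bH=\begin{bmatrix}0.1&0.4&0.6&0.9\\0.9&0.6&0.4&0.1\end{bmatrix}.
\]
For $\theta\in\{2,3\}$, the user requests $(W_\theta,\emptyset)$, where $\emptyset$ is the empty query. Otherwise she draws a pair as follows.
\[
\begin{array}{c|ccc}
\text{probability}&1/2&1/4&1/4\\\hline
\theta=1&(W_4,\,W_1+W_4)&(W_1,\,\emptyset)&(W_1,\,W_3)\\
\theta=4&(W_1,\,W_1+W_4)&(W_4,\,\emptyset)&(W_4,\,W_2)
\end{array}
\]
The two requests go to the DBs in random order. The first entries of the $v_k$ are $-0.4,-0.1,0.1,0.4$. The request $W_3$ leaves the distribution of $S$ unchanged because $0.1-0.4/4=0$, and likewise for $W_2$. Every other request is equally likely under $\theta=k$ and $\theta=5-k$, so it reveals nothing either. The cost is $\frac12\cdot1+\frac12\cdot\frac74=\frac{11}{8}$.
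\end{example}

\subsection{Conditions for Latent Variable Privacy and Correctness}

For a given scheme, define the vector $\mu_{n,q}$ by $\mu_{n,q}(k)=\Pr(\theta=k,Q_n=q)$. The first lemma is standard; see \cite{rassouli}.

\begin{lemma}\label{lem:privacy}
A scheme is private if and only if $\mu_{n,q}\in\cC$ for all $n$ and $q$. The cone $\cC$ is generated by finitely many probability vectors $\pi_j$, each with support size between $g$ and $r$.
\end{lemma}
\begin{proof}
Since $S\to Q_n\to A_n$ is a Markov chain, privacy means that $S$ and $Q_n$ are independent. The $t$-th entry of $\sum_k\mu_{n,q}(k)v_k$ is $\Pr(S=s_t,Q_n=q)-\Pr(S=s_t)\Pr(Q_n=q)$, which gives the first claim. For the second, take the vertices of the polytope $\{x\ge0:\bH x=\bH p\}$.
\end{proof}

Let $f_{n,q}(J)=H(A_n\mid W_J,Q_n=q)/L$, which is nonnegative and nonincreasing in $J$. Write $f_n$ for the random function $f_{n,Q_n}$, and put
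\[
\varepsilon=\sum_nf_n(\emptyset)-1,\qquad e_k=\E[\varepsilon\mid\theta=k],\qquad
y_J=p-\frac{N-1}{N}\sum_{n,q}f_{n,q}(J)\,\mu_{n,q}.
\]

\begin{lemma}\label{lem:rec}
In every LV-PIR scheme, with probability one,
\begin{equation}\label{eq:rec}
\sum_nf_n(J)\ge1+\max_nf_n(J\cup\{\theta\})\qquad\text{for all }J\not\ni\theta.
\end{equation}
In particular, $\varepsilon\ge0$. If $N\ge2$, then $y_J\in\cV$, $y_J\le p$, $y_J$ is nondecreasing in $J$, and
\begin{equation}\label{eq:y}
N\,y_J(k)\le y_{J\cup\{k\}}(k)\qquad(k\notin J).
\end{equation}
Moreover, the cost is then at least $1+\sum_kp(k)e_k=\frac{N}{N-1}(1-\tot{y_\emptyset})$.
\end{lemma}
\begin{proof}
Fix $\theta=k$ and all the queries. This does not change the law of the messages. By correctness, for $k\notin J$,
\[
\sum_nH(A_n\mid W_J)\ge H(A_{1:N},W_k\mid W_J)=L+H(A_{1:N}\mid W_{J\cup\{k\}}),
\]
which implies \eqref{eq:rec}. Replacing the maximum by the average and taking the expectation given $\theta=k$ yields \eqref{eq:y}. Lemma~\ref{lem:privacy} gives $y_J\in\cV$. The remaining claims follow from the definitions, since the length of an answer is at least its entropy.
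\end{proof}

\subsection{A General LV-PIR Scheme Based on Linear Programming}

Take $L=2\,(N-1)!$ and view the messages as vectors over $\mathbb{F}_4$. Each query has a \emph{type}.
\begin{itemize}
\item The \emph{plain type} $U\subseteq[K]$ requests $W_U$ and costs $|U|$. The empty query is the case $U=\emptyset$.
\item A query of \emph{coded type} $(I,m)$, where $\emptyset\ne I\subseteq[K]$ and $1\le m\le N-1$, splits each message into $m$ equal segments. It specifies a nonzero coefficient vector in $\mathbb{F}_4^m$ for each message in $I$, and requests the sum of the resulting combinations of segments. It costs $1/m$.
\end{itemize}
A \emph{plan for $k$} is a list of $N$ types that contains one of the following \emph{cores}, where $k\notin I$:
\begin{enumerate}
\item[(i)] a plain type $U$ with $k\in U$;
\item[(ii)] $m$ copies of $(I\cup\{k\},m)$ and, if $I\ne\emptyset$, one copy of $(I,m)$;
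\item[(iii)] $m+1$ copies of $(I\cup\{k\},m)$.
\end{enumerate}
The other entries are arbitrary, and the nonempty ones are called \emph{decoys}.

An \emph{assignment} puts nonnegative weights on the plans for each $k$, with total weight $p(k)$. Let $\nu_\psi(k)$ be the weighted number of occurrences of type $\psi$ in the plans for $k$. The type is \emph{balanced} if $\nu_\psi\in\cV$. Since $\sum_\psi\nu_\psi=Np$, the empty type is balanced whenever all other types are. Define the finite linear program
\[
\DLP_N=\min\Big\{\sum_\psi\mathrm{cost}(\psi)\tot{\nu_\psi}:\ \text{assignments in which every type is balanced}\Big\}.
\]
The next lemma supplies a useful family of weights.

\begin{lemma}\label{lem:weights}
Let $m=N-1\ge1$, and let the vectors $x_I\ge0$, $I\subseteq[K]$, satisfy
\begin{equation}\label{eq:mono}
x_I(k)\le x_{I\cup\{k\}}(k)\qquad(k\notin I).
\end{equation}
There are weights on plans, with vector of total weights $\sum_Im^{|I|}x_I$, such that $\nu_{(I,m)}=Nm^{|I|}x_I$ for $I\ne\emptyset$ and no other nonempty type occurs. If all $x_I\in\cC$ and the total is $p$, then $\DLP_N\le\frac{N}{N-1}(1-\tot{x_\emptyset})$.
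\end{lemma}
\begin{proof}
For each $k\notin I$, give weight $Nm^{|I|}x_I(k)$ to core (ii), completed by an empty query if $I=\emptyset$. Give weight $m^{|I|+1}(x_{I\cup\{k\}}(k)-x_I(k))$ to core (iii). These two weights add up to $m^{|I|}x_I(k)+m^{|I|+1}x_{I\cup\{k\}}(k)$. They produce $Nm^{|I|}x_I(k)$ copies of $(I,m)$, or of the empty query if $I=\emptyset$, and $Nm^{|I|+1}x_{I\cup\{k\}}(k)$ copies of $(I\cup\{k\},m)$. The cost is $\frac Nm\sum_{I\ne\emptyset}m^{|I|}\tot{x_I}$.
\end{proof}

\begin{theorem}\label{thm:scheme}
For every $N\ge1$, $\bH$ and $p$,
\[
D_N^*\le\DLP_N\le\Dsub_N\le p_0+(1-p_0)\Delta_N(r).
\]
For $N=1$, the first two inequalities are equalities.
\end{theorem}
\begin{proof}
Fix a balanced assignment. Given $\theta=k$, the user draws a plan for $k$ in proportion to its weight and sends its entries to the DBs in uniformly random order. Each decoy is drawn uniformly within its type.

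In a coded core, all queries use the same independent, uniform, nonzero coefficient vectors for the messages in $I$. For message $k$, draw a uniform ordered basis $b_1,\dots,b_m$ of $\mathbb{F}_4^m$. Core (ii) uses these vectors. Core (iii) also uses $\alpha b_1$, for a fixed $\alpha\in\mathbb{F}_4\setminus\{0,1\}$. In core (ii), the contribution of $W_I$ is zero or is downloaded, and can be removed. In core (iii), subtracting the last answer from the others leaves the coefficient vectors $b_i-\alpha b_1$, which form a basis. In both cases the user recovers $W_k$.

Given $k$ and the plan, each individual query is uniform within its type. Hence $\mu_{n,q}$ is a multiple of $\nu_\psi$, where $\psi$ is the type of $q$. Lemma~\ref{lem:privacy} gives privacy, and so $D_N^*\le\DLP_N$.

Let $N\ge2$ and let $(a_U)$ be feasible in \eqref{eq:sub}. The vectors $x_I=\sum_{U\supseteq I}N^{-|U|}a_U$ lie in $\cC$, satisfy \eqref{eq:mono} with equality, and have $\sum_I(N-1)^{|I|}x_I=p$. Lemma~\ref{lem:weights} gives $\DLP_N\le\Dsub_N$. For $N=1$ only core (i) exists, so the two programs coincide. Also, a query $q$ must then deliver every message in $\supp\mu_{1,q}$, so $D_1^*\ge\Dsub_1$.

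For the last inequality, serve each neutral message alone. The rest of $p$ lies in $\cC$, and by Lemma~\ref{lem:privacy} it splits into vectors of $\cC$ with support size at most $r$.
\end{proof}

The bound of \cite[Theorem 1]{lvpir} is \eqref{eq:sub} with $N=1$, uniform $p$, and the sets $U$ restricted to the blocks of a partition. The optimality of subset queries for $N=1$ is due to \cite{lvcap}. Example~\ref{ex:four} beats $\Dsub_N$ by means of decoys. Strict inequality in \eqref{eq:mono} is a second source of savings, as the next example shows.

\begin{example}\label{ex:pentagon}
Let $T=3$ and $K=5$, let $p$ be uniform, and let the columns of $\bH$ form a regular pentagon, indexed modulo $5$. Then $g=r=3$, so $\Dsub_N=\Delta_N(3)$. Put $\phi=(1+\sqrt5)/2$. Let $d_i\in\cC$ have entry $\phi$ at $i$, entries $1$ at $i\pm2$, and zeros elsewhere. Set
\[
x_\emptyset=\phi^3\mathbf{1},\qquad x_{\{i\}}=\phi^2d_i,\qquad x_{\{i,i+2\}}=d_i+d_{i+2},\qquad x_{\supp d_i}=d_i,
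\]
and set all other $x_I$ to zero. Condition \eqref{eq:mono} holds because $\phi^2=\phi+1$. After rescaling, Lemma~\ref{lem:weights} gives, with $m=N-1$ and $c_0=\phi^3/(\phi+2)>1.17$,
\[
D_N^*\le\frac{N}{N-1}\Big(1-\frac{c_0}{c_0+\phi^2m+2m^2+m^3}\Big)<\Delta_N(3)\qquad\text{for every }N\ge2.
\]
For $N=2$ the bound is below $1.66$, whereas $\Delta_2(3)=1.75$.
\end{example}

\subsection{LV-PIR for a Binary Latent Variable}

A binary $S$ has $r\le2$. If $r=1$, all messages are neutral and $D_N^*=1$, so assume $r=2$. Write $v_k=h_kv$ for a fixed vector $v\ne0$. The non-neutral messages form two \emph{sides}, $\cA=\{k:h_k>0\}$ and $\cB=\{k:h_k<0\}$. The numbers $z_k=p(k)|h_k|$ have the same sum $Z$ on both sides.

Lay out the messages of $\cA$ on $[0,Z)$ in order of increasing $|h_k|$, giving message $k$ an interval of length $z_k$. Set $\gamma^+(u)=1/|h_k|$ on that interval. Define $\gamma^-$ from $\cB$ in the same way, and put
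\[
\gamma=\gamma^++\gamma^-,\qquad\Gamma=\max\gamma/\min\gamma.
\]
Then $\gamma^\pm$ are nonincreasing step functions, and $\int_0^Z\gamma=1-p_0$. Define
\begin{equation}\label{eq:Lambda}
\Lambda_N=\max_{\tau\ge0}\int_0^Z\min\Big\{\tau,\ \frac{\gamma(u)}N,\ \frac{2\gamma(u)-\tau}N,\ N\gamma(u)-(N-1)\tau\Big\}\,du.
\end{equation}

\begin{theorem}\label{thm:binary}
Let $r=2$ and $N\ge2$. For every prior,
\[
\frac{N^2-N+1}{N^2}\,\Lambda_N\le D_N^*-1\le\DLP_N-1\le\Lambda_N.
\]
If $N=2$ or $N\ge\Gamma$, then $D_N^*=1+\Lambda_N$. The cost $\Dsub_N=1+(1-p_0)/N$ of the subset scheme is optimal if and only if $N\ge\Gamma$.
\end{theorem}

In Example~\ref{ex:four}, $\gamma$ equals $20$ on an interval of length $1/40$ and $5$ on an interval of length $1/10$. Taking $\tau=5$ gives $\Lambda_2\ge3/8$, so the cost $11/8$ is optimal.

The converse rests on a trade-off between truncated overheads. For a given scheme and $x\ge0$, put
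\[
M^+(x)=\sum_{k\in\cA}z_k\min\{e_k,x\},\qquad M^-(x)=\sum_{k\in\cB}z_k\min\{e_k,x\},\qquad M=\min\{M^+,M^-\}.
\]

\begin{lemma}\label{lem:trunc}
Let $r=2$, $N\ge2$ and $\kappa=N-1+1/N$. Every LV-PIR scheme satisfies
\begin{equation}\label{eq:M1}
(N-1)M(1/N)+M(\kappa)\ge Z.
\end{equation}
If $N=2$, it also satisfies
\begin{equation}\label{eq:M2}
2M(1/2)+M(1)+M(2)\ge2Z.
\end{equation}
\end{lemma}
\begin{proof}
Write $\E^+X=\E[\,|h_\theta|X\,1_{\theta\in\cA}]$ and $\E^-X=\E[\,|h_\theta|X\,1_{\theta\in\cB}]$. Both give the constant $1$ the value $Z$. By Lemma~\ref{lem:privacy},
\begin{equation}\label{eq:swap}
\E^+X=\E^-X\qquad\text{whenever $X$ is a sum of functions of single queries.}
\end{equation}
By concavity, $M^\pm(x)\ge\E^\pm\min\{\varepsilon,x\}$.

Exchanging the sides if necessary, assume $M(1/N)=M^+(1/N)$. Let $Y=\{k\in\cA:e_k<1/N\}$, and set
\[
\ell_n=f_n(\emptyset)\ \ge\ b_n=f_n(Y)\ \ge\ a_n=f_n(Y\cup\cB).
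\]
Unmarked sums below are over $n$. From \eqref{eq:rec} and monotonicity,
\begin{equation}\label{eq:facts}
\max_nb_n\le\varepsilon\ \ (\theta\in Y),\qquad
\sum a_n\ge1\ \ (\theta\in\cA\setminus Y),\qquad
\sum b_n\ge1+\max_na_n\ \ (\theta\in\cB).
\end{equation}

\emph{Proof of \eqref{eq:M1}.} Define
\[
\omega_n=\min\{1,\ b_n-a_n/N\},\qquad\Phi_n=\min\{\ell_n-\omega_n,\ 1-(1-1/N)\omega_n\}.
\]
Then $0\le\omega_n\le b_n$ and $\Phi_n\ge\min\{a_n,1\}/N$. Let $R=1-(N-1)\varepsilon$ if $\theta\in Y$, and $R=1/N$ if $\theta\in\cA\setminus Y$. Thus $\E^+R=Z-(N-1)M(1/N)$, and we must show that $M^\pm(\kappa)\ge\E^+R$.

We claim that $\sum\Phi_n\ge R$ for $\theta\in\cA$. For $\theta\notin Y$ this follows from \eqref{eq:facts}. For $\theta\in Y$ we have $\omega_n\le\varepsilon$. If $\Phi_n=\ell_n-\omega_n$ for every $n$, the sum is at least $1+\varepsilon-N\varepsilon=R$. Otherwise a single term is at least $1-(1-1/N)\varepsilon\ge R$.

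For $\theta\in\cB$, \eqref{eq:facts} gives $\sum\omega_n\ge1$, and hence $\sum\Phi_n\le\min\{\varepsilon,\kappa\}$. By \eqref{eq:swap},
\[
M^-(\kappa)\ge\E^-\sum\Phi_n=\E^+\sum\Phi_n\ge\E^+R.
\]
For $\theta\in\cA$, we have
\[
\min\{\varepsilon,\kappa\}+1-\sum\omega_n\ge R.
\]
Indeed, if $\varepsilon\le\kappa$, the left side is $\sum(\ell_n-\omega_n)\ge\sum\Phi_n$. If $\varepsilon>\kappa$, it is at least $1/N\ge R$. Since $\E^+\sum\omega_n=\E^-\sum\omega_n\ge Z$, we get $M^+(\kappa)\ge\E^+R$.

\emph{Proof of \eqref{eq:M2}.} Now let $N=2$, and define instead
\[
\omega_n=\min\Big\{1,\ b_n-\frac{a_n}2,\ \frac{1+b_n-a_n}2\Big\},\qquad\chi_n=(1-\ell_n)^+,\qquad
\Phi_n=\min\{\ell_n,1+\omega_n\}-2\omega_n-\chi_n.
\]
Again $0\le\omega_n\le b_n$, and $\omega_1+\omega_2\ge1$ for $\theta\in\cB$. The latter is clear if some $\omega_n$ equals $1$, or if both equal the third expression. If both equal the second, it follows from \eqref{eq:facts}. In the mixed case, say with $\omega_1=b_1-a_1/2\ge b_1/2$, the sum is at least $(1+b_1+b_2-a_2)/2\ge1$.

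Next, $\Phi_n\ge\min\{a_n,1\}-1$, because
\[
\Phi_n=\begin{cases}
2\ell_n-1-2\omega_n\ge2\ell_n-1-(2b_n-a_n)\ge a_n-1,&\ell_n\le1,\\
\ell_n-2\omega_n\ge\ell_n-(1+b_n-a_n)\ge a_n-1,&1<\ell_n\le1+\omega_n,\\
1-\omega_n\ge0,&\ell_n>1+\omega_n.
\end{cases}
\]
Let $R=-2\varepsilon$ if $\theta\in Y$, and $R=-1$ if $\theta\in\cA\setminus Y$, so that $\E^+R=-2M(1/2)$. We again have $\sum\Phi_n\ge R$ for $\theta\in\cA$. For $\theta\notin Y$ this follows from \eqref{eq:facts}. For $\theta\in Y$ with $\ell_1,\ell_2\le1$, the sum equals $2\varepsilon-2\sum\omega_n\ge-2\varepsilon$. For $\theta\in Y$ with, say, $\ell_1>1$, we have $\Phi_1\ge1-2\varepsilon$ and $\Phi_2\ge-1$.

Put $X=\E^+\sum\chi_n=\E^-\sum\chi_n$. Since $\sum\chi_n\ge1-\min\{\varepsilon,1\}$ on both sides, $X\ge Z-M(1)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
M^\pm(2)-Z\ge\E^+R+X.
\end{equation}
For $\theta\in\cB$,
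\[
\sum(\Phi_n+\chi_n)\le\min\Big\{1+\varepsilon-2\sum\omega_n,\ 2-\sum\omega_n\Big\}\le\min\{\varepsilon,2\}-1.
\]
Together with \eqref{eq:swap}, this proves \eqref{eq:goal} for $M^-$. For $\theta\in\cA$,
\[
\min\{\varepsilon,2\}+1-\sum(2\omega_n+\chi_n)\ge R.
\]
Indeed, if $\varepsilon\le2$, the left side is at least $\sum\Phi_n$. If $\varepsilon>2$, it is at least $-1\ge R$, because $\omega_n\le\min\{1,\ell_n\}$ implies $2\omega_n+\chi_n\le2$. Applying $\E^+$ and using $\E^+\sum\omega_n\ge Z$ proves \eqref{eq:goal} for $M^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
\emph{Achievability.} Neutral messages are downloaded in the clear. A piece of $[0,Z)$ of length $s$, occupied by $k\in\cA$ and $k'\in\cB$, accounts for probability $s/|h_k|$ of requesting $k$ and $s/|h_{k'}|$ of requesting $k'$. We call $k$ and $k'$ partners on that piece. A type that the two partners use equally often on average receives a balanced contribution from the piece. On each piece, both partners use the same one of four modes, and unspecified entries are empty.
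\begin{enumerate}
\item Use the plain type $\{\theta\}$.
\item Use core (ii) with $m=N-1$. Take $I=\emptyset$ with probability $1/N$, and otherwise let $I$ consist of the partner.
\item Act as in mode 2, but add one decoy when $I=\emptyset$.
\item Use the plain type $\{k,k'\}$ and $N-1$ decoys.
\end{enumerate}
In modes 2 and 3, each partner uses each of $(\{k\},m)$ and $(\{k'\},m)$ on average $m/N$ times, and $(\{k,k'\},m)$ on average $m^2/N$ times. Thus the cores in modes 2, 3 and 4 are balanced.

Each decoy will be a plain request for one message. Let $x$ be the cost of a mode minus one. Let $\sigma$ be its average number of decoys, except that $\sigma=-1$ in mode 1. The four pairs $(x,\sigma)$ are
\[
(0,-1),\qquad(1/N,\,0),\qquad(2/N,\,1/N),\qquad(N,\,N-1).
\]
Suppose that $\int_0^Z\sigma=0$. Let $t$ be the total length in mode 1, and $t_j$ the part of it occupied by message $j$. On each side, the expected number of decoys weighted by $|h_\theta|$ is then $t$. If $t>0$, let each decoy request message $j$ of the side opposite to $\theta$ with probability $t_j/t$. This balances every plain type $\{j\}$.

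The cost is $1+\int x\gamma$. Minimizing it subject to $\int\sigma=0$ is a finite linear program. By duality, its value is $1+\max_{\tau\in\mathbb{R}}\int\min_{\text{modes}}(x\gamma-\sigma\tau)$. The integral is negative for $\tau<0$ and zero for $\tau=0$, so the value is $1+\Lambda_N$.

\emph{Converse.} Consider any scheme, of cost $D$. Let $e^\pm(u)$ be the overhead $e_k$ of the message at position $u$ on each side, and let $F(s)=\min_\pm\int_0^se^\pm$. For every $x\ge0$,
\begin{equation}\label{eq:F}
F(s)\ge M(x)-x(Z-s).
\end{equation}
Write $\gamma^\pm=\sum_j\alpha_j^\pm1_{[0,s_j)}$ with $\alpha_j^\pm\ge0$, and let $s(\lambda)$ be the length of $\{\gamma>\lambda\}$. Then
\[
D-1\ge\int_0^Z(\gamma^+e^++\gamma^-e^-)\ge\sum_j(\alpha_j^++\alpha_j^-)F(s_j)=\int_0^\infty F(s(\lambda))\,d\lambda.
\]
Apply \eqref{eq:F} with $x=x(\lambda)$, a nonnegative step function of bounded support. This gives
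\begin{equation}\label{eq:layer}
D-1\ge\int_0^\infty M(x(\lambda))\,d\lambda-\int_0^Z\!\int_{\gamma(u)}^\infty x(\lambda)\,d\lambda\,du.
\end{equation}

For $N=2$, let $x$ take the values $2$, $1$, $1/2$ on $[0,\tau/2)$, $[\tau/2,\tau)$, $[\tau,2\tau)$, and vanish elsewhere. By \eqref{eq:M2}, the first integral in \eqref{eq:layer} is at least $\tau Z$. Also,
\[
\tau-\int_\gamma^\infty x=\min\{\tau,\ \gamma/2,\ \gamma-\tau/2,\ 2\gamma-\tau\}.
\]
Hence $D_2^*-1\ge\Lambda_2$.

For general $N$, let $x$ equal $\kappa$ on $[0,\tau)$ and $1/N$ on $[\tau,N\tau)$, and vanish elsewhere. In the same way, \eqref{eq:M1} gives
\begin{equation}\label{eq:lower}
D_N^*-1\ge\int_0^Z\min\{\tau,\ \gamma/N,\ \kappa\gamma-(N-1)\tau\}\,du.
\end{equation}
After $\tau$ is replaced by $\kappa\tau/N$, this integrand is at least $\kappa/N=(N^2-N+1)/N^2$ times the one in \eqref{eq:Lambda}. This proves the lower bound.

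\emph{The threshold.} Only neutral messages can use singletons in \eqref{eq:sub}. With Theorem~\ref{thm:scheme}, this gives $\Dsub_N-1=(1-p_0)/N=\int\gamma/N\ge\Lambda_N$. If $N\ge\Gamma$, then \eqref{eq:lower} with $\tau=\min\gamma$ gives $D_N^*-1\ge\int\gamma/N$, so all these quantities are equal. If $N<\Gamma$, then every $\tau$ satisfies $\tau<\max\gamma/N$ or $\tau>\min\gamma$. In either case, the integrand in \eqref{eq:Lambda} is strictly below $\gamma/N$ on an interval. Hence $D_N^*\le1+\Lambda_N<\Dsub_N$.
\end{proof}

\subsection{LV-PIR for Groups of Messages}

The grouping scheme of \cite{lvpir} exploits identical columns. We consider groups whose messages move the distribution of $S$ in the same direction, possibly by different amounts.

\begin{theorem}\label{thm:groups}
Let $\bH$ have rank $r\ge2$. Suppose that the non-neutral messages split into nonempty groups $\cG_1,\dots,\cG_r$ such that $v_k=h_ku_i$ with $h_k>0$ for $k\in\cG_i$, where $u_1+\dots+u_r=0$. Put
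\[
\Gamma=\frac{\sum_i\max_{k\in\cG_i}h_k^{-1}}{\sum_i\min_{k\in\cG_i}h_k^{-1}}.
\]
If $N=1$ or $N\ge\Gamma$, then $D_N^*=p_0+(1-p_0)\Delta_N(r)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:scheme} gives the upper bound. The $u_i$ span a space of dimension $r-1$, so $x\in\cV$ if and only if $\sum_{k\in\cG_i}h_kx(k)$ does not depend on $i$. In particular, a vector of $\cC$ whose support meets one group meets all of them. By \eqref{eq:sub} and Theorem~\ref{thm:scheme}, this settles $N=1$.

Let $N\ge2$, and write $Z(J)$ for the common value of $\sum_{k\in\cG_i}h_ky_J(k)$. If $J\cap\cG_i=\emptyset$, then \eqref{eq:y} and monotonicity give $Z(J\cup\cG_i)\ge NZ(J)$. Fix $i$ and $Y\subseteq\cG_i$, and let $J$ be the union of $Y$ and the other $r-1$ groups. Put $w_k=N$ on $Y$ and $w_k=1$ on $\cG_i\setminus Y$. Using Lemma~\ref{lem:rec} in the first and last steps,
\[
\sum_{k\in\cG_i}w_kh_ky_\emptyset(k)\le Z(Y)\le N^{1-r}Z(J)\le N^{-r}\sum_{k\in\cG_i}w_kh_kp(k).
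\]
As $Y$ varies, $w$ runs over the vertices of $[1,N]^{\cG_i}$. By convexity and scaling,
\begin{equation}\label{eq:weighted}
\sum_{k\in\cG_i}w_kh_k\big(y_\emptyset(k)-N^{-r}p(k)\big)\le0\qquad\text{whenever }\max_{\cG_i}w\le N\min_{\cG_i}w.
\end{equation}
The choice $w_k=h_k^{-1}+\lambda_i$ is allowed when $(N-1)\lambda_i\ge\max_{\cG_i}h_k^{-1}-N\min_{\cG_i}h_k^{-1}$. Since $N\ge\Gamma$, such $\lambda_i$ can be chosen with sum zero. Add \eqref{eq:weighted} over $i$. The terms involving the $\lambda_i$ cancel, because $y_\emptyset-N^{-r}p\in\cV$. So the non-neutral entries of $y_\emptyset$ sum to at most $N^{-r}(1-p_0)$.

Since $p(k)(1+e_k)=\frac N{N-1}(p(k)-y_\emptyset(k))$, the non-neutral messages contribute at least $(1-p_0)\Delta_N(r)$ to the cost. The neutral ones contribute at least $p_0$.
\end{proof}

\begin{remark}[On repeated columns]
Suppose that $\bH$ has $P\ge2$ distinct columns and that they are linearly independent. Then $p_0=0$ and $\Gamma=1$, so $D_N^*=\Delta_N(P)$ for every $N$ and every prior. In comparison, the single-DB bound of \cite[Theorem 3]{lvpir} is $K$ divided by the greatest common divisor of the group sizes. The case $P=K$ is the theorem of \cite{sunjafar}.
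\end{remark}

\subsection{LV-PIR for an Arbitrary Characteristic Matrix}

Example~\ref{ex:pentagon} shows that for a general $\bH$ the subset scheme need not become optimal as $N$ grows. The correct asymptotics are given by the following linear program, which does not involve $N$. Let $c(\bH)$ be the maximum of $\tot{x_\emptyset}$ over vectors $x_I\in\cV$, indexed by the sets $I\subseteq[K]$ with $|I|\le g$, subject to
\begin{equation}\label{eq:limit}
\begin{aligned}
&x_I\ge0\quad(I\ne\emptyset),&\qquad&x_I(k)\le x_{I\cup\{k\}}(k)\quad(|I|<g,\ k\notin I),\\
&\textstyle\sum_{|I|=g}x_I\le p,&&x_I(k)=0\quad(|I|=g,\ k\notin I).
\end{aligned}
\end{equation}
The vector $x_\emptyset$ may have negative entries. In the scheme, these correspond to decoys.

\begin{theorem}\label{thm:general}
For every fixed $\bH$ and $p$, we have $0<c(\bH)<\infty$. As $N\to\infty$, both $D_N^*$ and $\DLP_N$ equal
\[
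\frac N{N-1}-\frac{c(\bH)}{N^g}+O(N^{-g-1}),
\]
where the implied constant depends on $\bH$ and $p$.
\end{theorem}
\begin{proof}
There is a constant $B_0$ such that, for all $x\in\cV$ and all $I$ with $|I|<g$,
\begin{equation}\label{eq:compact}
\|x\|_\infty\le B_0\Big(\max_{k\notin I}x^+(k)+\|x^-\|_\infty\Big).
\end{equation}
Indeed, the bracket vanishes only if $x\in\cC$ is supported in $I$, which forces $x=0$. Compactness of the unit sphere of $\cV$ then gives $B_0$. By downward induction on $|I|$, \eqref{eq:compact} bounds all feasible $x_I$ with $I\ne\emptyset$ in \eqref{eq:limit}. So $x_\emptyset$ is bounded above, and $c=c(\bH)$ is finite. To see that $c>0$, take $a\in\cC$ with $a\le p$ and support size $g$. Put $x_I=a$ for $I\subseteq\supp a$, and $x_I=0$ otherwise.

\emph{Converse.} By Theorem~\ref{thm:scheme}, it suffices to consider schemes of cost at most $N/(N-1)$. For these, $\tot{y_\emptyset}\ge0$. All constants below are independent of the scheme. Let $\eta=\|y_\emptyset^-\|_\infty$ and $\beta_i=\max_{|I|=i}\|y_I\|_\infty$. We have $\eta\le\tot{y_\emptyset^+}\le1$, and every entry of every $y_I$ lies in $[-\eta,1]$. By \eqref{eq:y} and \eqref{eq:compact},
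\[
\beta_g\le1,\qquad\beta_i\le B_0(\beta_{i+1}/N+\eta)\quad(1\le i<g),\qquad\eta\le K\beta_1/N.
\]
Hence $\eta=O(N^{-g}+\eta/N)$, and so $\eta=O(N^{-g})$.

We claim that the vectors $x_I=N^{g-|I|}y_I\in\cV$ satisfy \eqref{eq:limit} up to additive errors $O(1/N)$. For $I\ne\emptyset$, the entries of $x_I$ are at least $-N^{g-1}\eta=-O(1/N)$. The inequalities $x_I(k)\le x_{I\cup\{k\}}(k)$ are exactly \eqref{eq:y}. For $|I|=g$ and $k\notin I$, we have $-\eta\le x_I(k)\le1/N$.

It remains to bound $\sum_{|I|=g}y_I$. Expand each $\mu_{n,q}$ in the generators $\pi_j$ of Lemma~\ref{lem:privacy}. This gives
\[
p-y_J=\sum_jF_j(J)\,\pi_j,
\]
where each $F_j$ is nonnegative and nonincreasing in $J$. If $|I|=g$ and $\supp\pi_j\ne I$, then there is an index $k\in\supp\pi_j\setminus I$, and
\[
\big(F_j(\emptyset)-F_j(I)\big)\pi_j(k)\le y_I(k)-y_\emptyset(k)\le1/N+\eta.
\]
All entries of $y_\emptyset$ are $O(1/N)$ in absolute value. It follows that
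\[
y_I\le\sum_{j:\,\supp\pi_j=I}F_j(\emptyset)\pi_j+O(1/N).
\]
Each $j$ occurs for at most one $I$. Therefore $\sum_{|I|=g}y_I\le p-y_\emptyset+O(1/N)=p+O(1/N)$, which proves the claim.

Applying a fixed optimal dual solution of \eqref{eq:limit} to these approximate constraints gives $N^g\tot{y_\emptyset}\le c+O(1/N)$. The lower bound now follows from Lemma~\ref{lem:rec}.

\emph{Achievability.} Let $(x_I)$ be optimal in \eqref{eq:limit}, and put $x_I=0$ for $|I|>g$. For large $N$, set
\[
m=N-1,\qquad m'=\lfloor N/2\rfloor,\qquad\delta=(1-B/N)N^{-g},\qquad\xi=3N^{-g}\max_k\frac{x_\emptyset^-(k)}{p(k)},
\]
where the constant $B$ is chosen below. The assignment has three parts.

First, apply Lemma~\ref{lem:weights} to the vectors $\delta x_I$, with $x_\emptyset$ replaced by $x_\emptyset^+$. Condition \eqref{eq:mono} still holds, since $x_{\{k\}}\ge0$. The contribution to each nonempty type is balanced, and the total weight is
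\[
w=\delta x_\emptyset^++\delta\sum_{I\ne\emptyset}m^{|I|}x_I\le(1-B/N)p+O(1/N).
\]
The last constant does not depend on $B$, so we can fix $B$ such that $w+\xi p\le p$ for large $N$.

Second, give weight $\xi p$ to plans with core (iii) of type $([K],m')$. This contribution is balanced. Each such plan has at least $N/3$ free entries. By the choice of $\xi$, we can fill them with empty queries and with decoys of type $([K],m)$, so that the decoys have weighted count $N\delta x_\emptyset^-$.

Third, give the remaining weight $p-w-\xi p$ to core (iii) of type $([K],m)$. Together with the decoys, this adds $N(p-w-\xi p+\delta x_\emptyset^-)$ to $\nu_{([K],m)}$. This vector lies in $\cV$, because $w-\delta x_\emptyset^-=\delta\sum_Im^{|I|}x_I$.

All types are now balanced, and the cost is
\[
\frac Nm(1-\xi-\delta c)+\xi\Big(1+\frac1{m'}\Big)=\frac N{N-1}-\frac c{N^g}+O(N^{-g-1}).\qedhere
\]
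\end{proof}

\begin{remark}[On generic matrices]
Fix $p$ and $2\le T\le K$. For Lebesgue-almost every $\bH$, the point $\bH p$ avoids the affine hull of every set of fewer than $T$ columns, since it puts positive weight on a column outside that set. Then $g=r=T$. Theorems~\ref{thm:scheme} and~\ref{thm:general} give $D_1^*=T$ and
\[
D_N^*=\Delta_N(T)-(c(\bH)-1)N^{-T}+O(N^{-T-1}),\qquad c(\bH)\ge1.
\]
Thus a generic instance costs the same as classical PIR with $T$ messages, up to $O(N^{-T})$.
\end{remark}

\section{Discussion}

We extended the LV-PIR bound of \cite{lvpir} to any number of replicated databases, and showed that hiding the request in a subset before running classical PIR is not optimal in general. The resulting scheme is optimal for a binary attribute on two databases, and above explicit thresholds for binary attributes and for the grouped matrices of Theorem~\ref{thm:groups}. For every fixed characteristic matrix and prior, its saving over $N/(N-1)$ is optimal up to a relative error $O(1/N)$.

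Two cases remain open. For a binary attribute with $3\le N<\Gamma$, our bounds on $D_N^*-1$ differ by a factor of at most $9/7$. For a general matrix of rank at least three, we do not have the exact cost at a fixed $N\ge2$. We do not know whether $\DLP_N$ is optimal in these cases. Decoys also rely on the databases not comparing their queries, so it would be interesting to learn how much of the gain survives collusion.

\begin{thebibliography}{99}

\bibitem{chor}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.

\bibitem{sunjafar}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.

\bibitem{lvpir}
I.~Samy, M.~A. Attia, R.~Tandon, and L.~Lazos, ``Latent-variable private information retrieval,'' arXiv:2001.05998, 2020.

\bibitem{lvcap}
I.~Samy, M.~A. Attia, R.~Tandon, and L.~Lazos, ``On the capacity of latent variable private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2021.

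\bibitem{ye}
F.~Ye and S.~El~Rouayheb, ``Intermittent private information retrieval with application to location privacy,'' arXiv:2106.00740, 2021.

\bibitem{tsc}
C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.

\bibitem{lin}
H.-Y. Lin, S.~Kumar, E.~Rosnes, A.~Graell~i~Amat, and E.~Yaakobi, ``Multi-server weakly-private information retrieval,'' arXiv:2007.10174, 2020.

\bibitem{qian}
C.~Qian, R.~Zhou, C.~Tian, and T.~Liu, ``Improved weakly private information retrieval codes,'' arXiv:2205.01611, 2022.

\bibitem{toledo}
R.~R. Toledo, G.~Danezis, and I.~Goldberg, ``Lower-cost $\epsilon$-private information retrieval,'' arXiv:1604.00223, 2016.

\bibitem{deceptive}
S.~Vithana and S.~Ulukus, ``Deceptive information retrieval,'' arXiv:2307.04727, 2023.

\bibitem{rassouli}
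B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, 2021.

\end{thebibliography}

\end{document}
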